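\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Rex}{R_{\mathrm{excess}}}
\newcommand{\cPT}{\mathcal{P}_{\Tmix}^{(d_0)}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Minimax Lower Bound for\\Classification under Markov Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slowly mixing Markov chain can reveal much less about its stationary law than an independent sample of the same length. Shihab, Akter, and Sharma quantify this loss for binary classification: over stationary, reversible chains with mixing time at most $\Tmix$ and a regular margin, every estimator has worst-case excess risk $\Omega(\sqrt{\Tmix/n})$. Their argument combines a hypercube packing, the precision matrix of a Gaussian AR(1) process, and Fano's inequality. We prove the theorem with a two-state label chain and one application of the Cauchy--Schwarz inequality. The proof is self-contained, computes no KL divergence, and invokes no testing lemma. It gives the constant $1/(8e)$ in every dimension and for every feature distribution, even when the learner knows that the Bayes classifier is one of two given functions.
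\end{abstract}

\section{Introduction}
\label{sec:intro}

The basic obstruction in noisy classification is a biased coin. A bias of order $1/\sqrt{n}$ cannot be reliably detected from $n$ independent labels, and a learner who guesses its direction incorrectly pays an excess risk equal to the bias. If a fresh label arrives only once in about $\Tmix$ steps, the undetectable bias should grow to $\sqrt{\Tmix/n}$.

This is the rate in the main theorem of \citet[Theorem~3]{shihab2026}, the information-theoretic lower bound against which they measure majority-vote ensembles. They approach it through a family of Gaussian autoregressions. We show that the coin suffices, and that its analysis takes a few lines once the chain is written as a function of independent variables.

\paragraph{Contributions.} The paper contains one main proof and one supporting observation.

\begin{enumerate}
\item \textbf{An elementary proof of the lower bound (Theorem~\ref{thm:minimax}).} We run the estimator on unbiased labels and then bias the labels against its more frequent answer. The likelihood ratio is a product of independent linear factors, and Cauchy--Schwarz shows that the estimator keeps this answer with constant probability. The hypotheses of the model class are read off from an explicit kernel.

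\item \textbf{The subclass on which the rate is sharp (Proposition~\ref{prop:scope}).} The proof needs only two candidate Bayes classifiers, and for such problems the rate is exact up to a constant. If the Bayes classifier is unrestricted, the minimax risk does not decay with $n$ at all.
\end{enumerate}

Section~\ref{sec:setting} fixes the model and Section~\ref{sec:lower} contains the entire proof of the theorem. The appendix concerns only the supporting observation.

\section{Related Work}
\label{sec:related}

\paragraph{Lower bounds under dependence.} \citet{duchi2012} show that a factor $\sqrt{\Tmix}$ is unavoidable in convex optimization with ergodic samples. \citet{bresler2020} establish a factor $\Tmix$ for agnostic least squares with Markovian data, and \citet{beznosikov2023} use two-state chains in lower bounds for first-order methods. The classification statement and its model class are those of \citet{shihab2026}.

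\paragraph{Refresh chains.} The chain that either holds its state or redraws it from the stationary law is a standard extremal example \citep{leon2004}. \citet{sarkar2026} use it in a lower bound for heavy-tailed mean estimation. Closest to our work, \citet[Theorem~8]{habib2026} use its two-state version to show that confidence intervals for the margin-failure probability of a fixed vote need width $\Omega(\sqrt{\tau/n})$, where $\tau$ is the relaxation time. They bound the KL divergence between path laws and apply Le Cam's method. Our labels follow the same chain, but our target is the excess risk of a learned classifier and our analysis avoids both of those steps.

\paragraph{Classical techniques.} The reduction from classification to a biased coin, and the random-labeling argument in our appendix, are textbook ideas \citep[Chapters~14 and~7]{devroye1996}. Changing measure by Cauchy--Schwarz is the idea behind chi-square lower bounds; see \citet[Chapter~2]{tsybakov2009} and \citet{low2010}. Our contribution is the short proof assembled from these ingredients. No result from the cited works is assumed.

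\section{Problem Setting}
\label{sec:setting}

\subsection{Data Model and Estimators}

The sample $(X_t,Y_t)_{t=1}^n$ is a trajectory of a stationary Markov chain on $\R^{d_0}\times\{-1,+1\}$, with kernel $K$ and stationary law $\pi$. For an integer $\Tmix\ge1$, the chain has \emph{mixing time at most $\Tmix$} if
\[
 \sup_z\,\|K^{\Tmix}(z,\cdot)-\pi\|_{\mathrm{TV}}\le\tfrac14 .
\]
An \emph{estimator} returns a real prediction $\hat H(x)$ that is jointly measurable in $x$, the sample, and an optional independent random seed. This includes every voting ensemble. Ties count as errors, so that
\[
 \Rex(H)=\Pr_{(X,Y)\sim\pi}[\,YH(X)\le0\,]-R^\star,
\]
where $R^\star$ is the risk of a Bayes classifier $h^*:\R^{d_0}\to\{-1,+1\}$.

\subsection{Regularity Assumptions}

Fix $\sigma_0\in(0,1)$. The following is Assumption~1 of \citet{shihab2026}.

\begin{assumption}[Margin regularity]
\label{asm:margin}
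The Bayes margin $M_t=Y_th^*(X_t)$ satisfies (i) $|M_t|\le1$; (ii) $\Var(M_t)\ge\sigma_0^2$; and (iii) $a_1:=\langle M_t,\phi_1\rangle_{L^2(\pi)}^2>0$, with $\phi_1$ the unit eigenfunction of $K$ for its largest non-trivial eigenvalue.
\end{assumption}

Write $\cPT$ for the stationary, reversible, geometrically ergodic chains that obey Assumption~\ref{asm:margin} and have mixing time at most $\Tmix$.

The restriction $\sigma_0<1$ loses nothing. A sign-valued classifier has risk at most $1-R^\star$, so its excess risk is at most
\begin{equation}
\label{eq:cap}
 1-2R^\star=\E M_t\le\sqrt{1-\sigma_0^2}.
\end{equation}
Thus no positive lower bound can hold at $\sigma_0=1$, and some constant in the theorem must depend on $\sigma_0$.

\section{Theoretical Analysis}
\label{sec:main}

We first prove the lower bound and then describe where it is tight.

\subsection{Minimax Lower Bound}
\label{sec:lower}

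\begin{theorem}[Minimax lower bound]
\label{thm:minimax}
Let $C=\max\{1,\,1/(4(1-\sigma_0^2))\}$. For every dimension $d_0$, every $\Tmix\ge1$, and every $n\ge C\Tmix$,
\[
 \inf_{\hat H}\ \sup_{P\in\cPT}\E_P\bigl[\Rex(\hat H)\bigr]\ \ge\ \frac1{8e}\sqrt{\frac{\Tmix}{n}} .
\]
The supremum may be restricted to two chains whose features have any prescribed law $\mu$ and whose Bayes classifiers are the constants $+1$ and $-1$.
\end{theorem}

\begin{proof}
Set $\lambda=4^{-1/\Tmix}$ and $\eps=\frac12\sqrt{\Tmix/n}$.

\medskip\noindent\textbf{Step 1: the witness.}
Let $q_1=1$ and $q_t=1-\lambda$ for $t\ge2$. For $|\theta|<1$, let $U_1,U_2,\dots$ be independent under $P_\theta$, with
\[
 P_\theta(U_t=\pm1)=q_t\,\frac{1\pm\theta}{2},\qquad P_\theta(U_t=0)=1-q_t .
\]
Let $Y_t$ be the last nonzero term of $U_1,\dots,U_t$. Independently, draw the features $X_t$ i.i.d.\ from $\mu$. Each step therefore keeps the label with probability $\lambda$ and otherwise replaces it by a fresh sign of mean $\theta$. Writing $\pi$ for the law of $(X_1,Y_1)$, the pairs form a stationary chain with
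\begin{equation}
\label{eq:kernel}
 K^k\bigl((x,y),\cdot\bigr)=\lambda^k\,(\mu\otimes\delta_y)+(1-\lambda^k)\,\pi,\qquad k\ge1 .
\end{equation}
This law is within $\lambda^k$ of $\pi$ in total variation, so the chain is geometrically ergodic with mixing time at most $\Tmix$. It is reversible because $(Y_1,Y_2)$ takes the values $(+1,-1)$ and $(-1,+1)$ with the same probability $(1-\lambda)(1-\theta^2)/4$.

By \eqref{eq:kernel}, $Kf=\lambda\,\E_\pi[f\mid Y]$ for mean-zero $f$. On such functions $K$ is thus $\lambda$ times the projection onto $\phi_1=(y-\theta)/\sqrt{1-\theta^2}$. For $\theta\ne0$ we have $h^*\equiv\sign\,\theta$, whence $|M_t|=1$ and $\Var(M_t)=a_1=1-\theta^2$. Since $n\ge C\Tmix$ gives $1-\eps^2\ge\sigma_0^2$, the chains with $\theta=\pm\eps$ belong to $\cPT$.

\medskip\noindent\textbf{Step 2: choosing the bias.}
Let $X\sim\mu$ be an independent test point, and for $\theta\neq0$ put $A_\theta=\{\theta\hat H(X)\le0\}$. The test label is an independent sign of mean $\theta$. The conditional probability of error is therefore $(1-|\theta|)/2=R^\star$ off $A_\theta$, and at least $(1+|\theta|)/2$ on $A_\theta$. Hence
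\begin{equation}
\label{eq:risk}
 \E_\theta\bigl[\Rex(\hat H)\bigr]\ge|\theta|\,P_\theta(A_\theta).
\end{equation}
At least one of $A_\eps$ and $A_{-\eps}$ always occurs, so we can fix $\theta\in\{\eps,-\eps\}$ with $P_0(A_\theta)\ge\frac12$.

\medskip\noindent\textbf{Step 3: Cauchy--Schwarz.}
We have $P_\theta(U_t=u)=(1+\theta u)P_0(U_t=u)$, while the laws of the features, the test point, and the seed do not depend on $\theta$. So $P_\theta$ has density $L=\prod_{t\le n}(1+\theta U_t)>0$ with respect to $P_0$. By Cauchy--Schwarz and independence,
\begin{equation}
\label{eq:cs}
 \frac14\le P_0(A_\theta)^2\le\E_0[L\mathbf 1_{A_\theta}]\;\E_0[1/L]
 =P_\theta(A_\theta)\prod_{t=1}^n\Bigl(1+\frac{q_t\,\eps^2}{1-\eps^2}\Bigr).
\end{equation}
As $n\ge\Tmix$, we have $\sum_{t\le n}q_t\le1+n\ln4/\Tmix\le3n/\Tmix$ and $\eps^2/(1-\eps^2)\le\Tmix/(3n)$. By $1+x\le e^x$, the product is at most $e$. Thus $P_\theta(A_\theta)\ge1/(4e)$, and \eqref{eq:risk} gives expected excess risk at least $\eps/(4e)=\frac1{8e}\sqrt{\Tmix/n}$.
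\end{proof}

\noindent\textit{Positioning.} Display~\eqref{eq:cs} takes the place of the Varshamov--Gilbert packing, the Gaussian KL formula, the inversion of a Toeplitz covariance, and Fano's inequality in \citet{shihab2026}. The identity $a_1=1-\theta^2$ takes the place of their separate argument for spectral overlap. One could also adapt the two-point argument of \citet{habib2026} to this problem. That route would still need Step~1 and \eqref{eq:risk}, followed by a KL estimate for dependent paths, a conversion from KL to total variation, and Le Cam's lemma. Working with the independent variables $U_t$ and comparing with $\theta=0$ removes these three steps.

The new witness also avoids two difficulties in Appendix~A of \citet{shihab2026}. The divergence computed there is that of the feature trajectories alone, although the observed labels $\sign(\langle v,X_t\rangle+\eta_t)$ carry further information about the hypothesis $v$. In addition, a Gaussian AR(1) chain with nonzero autocorrelation has no finite mixing time uniformly over starting points. Here $L$ accounts for all the data, and \eqref{eq:kernel} holds from every state.

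\begin{remark}[Mixing conventions]
The witness mixes from its worst starting point, so it also qualifies under definitions that average over the start. Its absolute spectral gap $1-\lambda$ lies between $3/(4\Tmix)$ and $\ln4/\Tmix$. For a threshold $\delta\in(0,1)$ other than $1/4$, take $\lambda=\delta^{1/\Tmix}$. The product in \eqref{eq:cs} is then at most $(e/\delta)^{1/3}$, and only the constant $1/(8e)$ changes.
\end{remark}

\begin{remark}[Arbitrary decision boundaries]
\label{rem:relabel}
For measurable $g:\R^{d_0}\to\{-1,+1\}$, the map $(x,y)\mapsto(x,g(x)y)$ is an involution of the state space. It preserves the Markov property, reversibility, the distance to stationarity, and the spectrum. Together with $H\mapsto gH$, it also preserves margins and risks. Theorem~\ref{thm:minimax} therefore holds with Bayes classifiers $\pm g$, for example with standard Gaussian features and two opposite halfspaces.
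\end{remark}

\subsection{Sharpness and the Role of the Bayes Classifier}
\label{sec:scope}

The class $\cPT$ places no limit on the complexity of $h^*$. The next result explains why the last sentence of Theorem~\ref{thm:minimax} matters.

\begin{proposition}[Restricted and unrestricted Bayes classifiers]
\label{prop:scope}
Let $n,\Tmix,d_0\ge1$.
\begin{itemize}
\item[(a)] On every chain in $\cPT$ with a constant Bayes classifier, predicting the majority training label has expected excess risk at most $2\sqrt{\Tmix/n}$.
\item[(b)] Over all of $\cPT$, the minimax expected excess risk equals $\frac12\sqrt{1-\sigma_0^2}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:scope}. By (b), a lower bound over the whole class can be obtained from the richness of $h^*$ alone, with no role for dependence. Theorem~\ref{thm:minimax} does not use this freedom. It holds on the subclass in (a), where the minimax risk is $\Theta(\sqrt{\Tmix/n})$ for $n\ge C\Tmix$.

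\section{Discussion and Limitations}
\label{sec:conclusion}

The $\sqrt{\Tmix/n}$ lower bound is already present in a single persistent, slightly biased label. The mixing time enters the estimate only through $\sum_t q_t$, the expected number of fresh labels, and the dimension does not enter at all. By \eqref{eq:cap}, the required sample size $n\ge C\Tmix$ has the best possible order in $\sigma_0$ for a bound with a universal leading constant.

\paragraph{Limitations.} The labels of our witness remain dependent given the features. The model class allows this, but our proof does not address the smaller class with conditionally independent label noise. We also make no claim about the two algorithmic results of \citet{shihab2026}, on uniform bagging over their AR(1) family and on spectral routing, which are separate from the minimax lower bound.

\appendix

\section{Proof of Proposition~\ref{prop:scope}}
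\label{app:scope}

\begin{proof}
\textbf{Part (a).} Let $\theta=\E Y_1$ and $\bar Y=n^{-1}\sum_tY_t$, and break a tied vote in favor of $+1$. The excess risk is zero unless the vote has the sign opposite to $\theta$, in which case it equals $|\theta|\le|\bar Y-\theta|$. Its expectation is therefore at most $\sqrt{\Var(\bar Y)}$.

Any two rows of $K^{\Tmix}$ are within $1/2$ in total variation. So $K^{\Tmix}$ shrinks the oscillation $\sup f-\inf f$ of a bounded function by a factor of at least two, and $K$ never increases it. Take $f(x,y)=y$. A standard deviation is at most half the oscillation, so
\[
 |\Cov(Y_1,Y_{1+k})|=|\Cov_\pi(f,K^kf)|\le2^{-\lfloor k/\Tmix\rfloor}.
\]
Summing gives $\Var(\bar Y)\le\frac2n\sum_{k\ge0}2^{-\lfloor k/\Tmix\rfloor}=4\Tmix/n$.

\medskip\noindent\textbf{Part (b).} Put $\theta=\sqrt{1-\sigma_0^2}$. Predicting a fair random sign has expected excess risk $\frac12-R^\star\le\theta/2$ by \eqref{eq:cap}.

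For the lower bound, take the chain of Step~1 with this $\theta$ and with $\mu$ uniform on $N$ points. Relabel it as in Remark~\ref{rem:relabel} by a function $g$ whose values at these points are independent fair signs, with $g=1$ elsewhere. Every outcome of $g$ gives a chain in $\cPT$. With probability at least $1-n/N$, the test point $X$ differs from all the training features. Conditionally on this event, $g(X)$ is a fair sign independent of $\hat H(X)$. By \eqref{eq:risk} and the relabeling, the expected excess risk averaged over $g$ is at least
\[
 \theta\,\Pr\bigl[g(X)\hat H(X)\le0\bigr]\ge\frac\theta2\Bigl(1-\frac nN\Bigr).
\]
Some fixed $g$ attains at least this average. Letting $N\to\infty$ completes the proof.
\end{proof}

\end{document}
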